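\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}\usepackage{algpseudocode}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hG}{\widehat G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\proj}{proj}
\newcommand{\EndProof}{\begin{flushright}$\square$\end{flushright}}

\begin{document}
\title{Lower Bounds for 1/2-Order Methods\\ for High-Dimensional Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for 1/2-Order Methods}
\institute{}
\maketitle

\begin{abstract}
A 1/2-order method for a saddle-point problem has access to function values and to gradients in the maximization variable. For $L$-smooth convex-concave problems on two unit balls of dimension $n$, the method of Sadiev, Beznosikov, Dvurechensky and Gasnikov reaches accuracy $\eps$ with $O(nL/\eps)$ values and $O(L/\eps)$ gradients. We prove that, when $n\ge (L/\eps)^{10}$, this number of values is optimal up to a factor $\log n$ among all randomized methods that use at most $n/10$ gradients. The bound holds for bilinear problems and exact oracles. The restriction on gradients is sharp up to a constant on this class, since $n$ gradients and $2n$ values determine the problem. We also consider bilinear problems with a random coupling matrix, $N_0$ exact values and $N_1$ stochastic gradients of variance $\sigma^2$. For $n\lesssim N_0\lesssim n^{1.1}/\log n$ and $N_1\gtrsim n\log n$, the best possible accuracy is $(n/N_0)\min\{L,\sigma\sqrt{n/N_1}\}$ up to logarithmic factors. Thus the rates of the two oracles multiply.
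\end{abstract}

\section{Introduction}

In many min-max problems the two players have different information. A model may be differentiated by backpropagation, while its adversary can only evaluate the loss. Sadiev et al.\ \cite{sadiev} describe this situation by a \emph{1/2-order} oracle for $\min_x\max_y f(x,y)$: the gradient $\nabla_y f$ is available, and information about $x$ comes from values of $f$. Their method is Mirror-Prox \cite{nemirovski} with finite differences in place of $\nabla_x f$. It makes $O(L/\eps)$ iterations, and each of them costs $O(n)$ values and two gradients.

The number of iterations matches the first-order lower bound \cite{ouyang}, but this does not justify the number of values. The two partial derivatives are not independent sources of information. If $f(x,y)=y^\top Bx$, then every gradient $\nabla_y f=Bx$ reveals $n$ numbers about the same matrix that defines $\nabla_x f=B^\top y$. One may therefore hope to save values by computing more gradients. The budget of the method above corresponds to $O(nL/\eps)$ real numbers. In high dimension, $n/10$ gradients return far more than that.

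We show that in high dimension even this many gradients save at most a logarithmic factor. We then use this fact to find how values and gradients can be exchanged when the gradients are stochastic.

\subsection{Our contribution and related works}

Our main result, Theorem \ref{th1}, concerns exact oracles. If $n\ge(L/\eps)^{10}$, a randomized method with at most $n/10$ gradients needs $\widetilde\Omega(nL/\eps)$ values. The queries may be adaptive, arbitrarily ordered and infinitely precise. For $\mu$-strongly-convex-strongly-concave problems and a small constant accuracy, the same holds with $L/\mu$ in place of $L/\eps$.

The closest work is that of Dorn et al.\ \cite{dorn}. For bilinear problems and \emph{no} gradients, they prove the lower bound $\Omega(n\min\{n,\sqrt{L/\eps}\})$. Gradients expose the coupling matrix of that construction. For mixed oracles they therefore use a known coupling and hide a quadratic inside one block, which again gives a square root. They list the joint characterization of value and gradient budgets as an open question. We obtain linear growth in $L/\eps$ from an unknown coupling that the gradients do observe (see Table \ref{tab1}). The bounds of \cite{dorn} have no logarithmic loss and cover much smaller dimensions than ours.

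\renewcommand{\arraystretch}{1.4}
\renewcommand{\tabcolsep}{5pt}
\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
\textbf{Source}&\textbf{Problems}&\textbf{Gradients}&\textbf{Values}\\\hline
\cite{sadiev}&convex-concave&$O(L/\eps)$&$O(nL/\eps)$\\\hline
\cite{dorn}&bilinear&$0$&$\Omega(n\sqrt{L/\eps})$\\\hline
\cite{dorn}&separable quadratic&any number&$\Omega(n\sqrt{L/\eps})$\\\hline
\textbf{Theorem \ref{th1}}&bilinear&$n/10$&$\widetilde\Omega(nL/\eps)$\\\hline
reading all coefficients&bilinear&$n$&$2n$\\\hline
\end{tabular}
\medskip
\caption{Complexity with exact oracles on two unit balls of dimension $n\ge(L/\eps)^{10}$. The tilde hides a factor $\log n$.}
\label{tab1}
\end{table}

Other related lower bounds count whole matrix-vector products. Derezi\'nski, Epperly and Meyer \cite{dem} show that solving a linear system from products with $B$ alone takes $\Omega(n)$ products. Kornowski and Shamir \cite{ks} separate one-sided from two-sided access in matrix games. In our setting the access to $B^\top$ is bought one scalar at a time, and the scalars need not combine into any product $B^\top y$.

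Our second result concerns stochastic gradients and exact values. Theorems \ref{th2} and \ref{th3} give matching bounds for bilinear problems, up to logarithms and in high dimension (see Table \ref{tab2}). With a total of $N$ calls, the two oracles together give the rate $N^{-3/2}$. Theorem \ref{th3} needs exact values of the mean objective, which is more than the stochastic value oracle of \cite{sadiev} provides.

\begin{table}[h]
\centering
\begin{tabular}{ccc}
\hline
\textbf{Exact values}&\textbf{Stochastic gradients}&\textbf{Best accuracy}\\\hline
$N$&$0$&$\widetilde\Theta\big(L\,n/N\big)$\\\hline
$9n$&$N$&$\widetilde\Theta\big(L\,(n/N)^{1/2}\big)$\\\hline
$N$&$N$&$\widetilde\Theta\big(L\,(n/N)^{3/2}\big)$\\\hline
\end{tabular}
\medskip
\caption{Consequences of Theorems \ref{th1}--\ref{th3} for bilinear problems with $\sigma=L$ and $n\log n\lesssim N\lesssim n^{1.1}/\log n$.}
\label{tab2}
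\end{table}

As in \cite{dorn}, our lower bound follows the posterior mean of an inverse matrix and uses a trace identity. Their argument is for positive definite Wishart matrices. We use a non-Hermitian Gaussian matrix and describe its posterior by the matrix Dyson equation \cite{hrs}. Deriving that equation by integration by parts and the Poincar\'e inequality is a standard technique \cite{ht}; see \cite{bbh} for general covariances. The new step is a weighted trace identity, whose weights discount the directions in which gradients have been computed.

\section{Problem setup and assumptions}

Let $\mathcal X=\mathcal Y$ be the Euclidean unit ball of $\R^n$, let $\cZ=\mathcal X\times\mathcal Y$ and $z=(x,y)$. For the problem $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ we put $F=(\nabla_xf,-\nabla_yf)$ and
\[
\eps_{sad}(x,y)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).
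\]
Balls of radius $D$ are covered by replacing $L$ with $LD^2$ and $\sigma$ with $\sigma D$ in the bounds on $\eps_{sad}$.

\textbf{Assumption 1.} $f(x,y)=y^\top Bx+a^\top x-b^\top y$, where the operator norm of $B$ is at most $L$.

\textbf{Assumption 1(s).} $f$ is the sum of such a function and $\frac{\mu'}2(\|x\|^2-\|y\|^2)$ with a known $\mu'\ge\mu$, and $F$ is $L$-Lipschitz. The saddle point is denoted by $z^\star$.

Both classes lie in the corresponding smooth classes of \cite{sadiev}, so our lower bounds apply to those as well.

\textbf{Mixed oracle.} A method with budgets $(N_0,N_1)$ asks for at most $N_0$ values $f(z)$ and at most $N_1$ gradients $\nabla_yf(z)$ on every run. It then outputs $\hat z\in\cZ$. The type of each query, its location in $\R^{2n}$ and the output are measurable functions of a random seed and the previous answers. Computation is free. Values are always exact. Gradients are exact unless we impose the following assumption.

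\textbf{Assumption 2.} Each gradient call returns $\nabla_yf(z,\xi)$ for a new independent sample $\xi$, where $f(x,y,\xi)=y^\top B(\xi)x+a^\top x-b^\top y$. Moreover, $\EE B(\xi)=B$ and
\begin{equation}\label{var}
\EE\|F(z,\xi)-F(z)\|^2\le\sigma^2\quad\text{for all }z\in\cZ.
\end{equation}
Inequality \eqref{var} is the variance condition of \cite{sadiev}.

\section{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $h_1,h_2,\dots$ for the standard basis. The conjugate transpose of $X$ is $X^*$, and $\re X=(X+X^*)/2$. Matrices $X,Y$ are orthogonal if $\tr(X^*Y)=0$. The letters $c,C$ denote positive absolute constants.

\textbf{Definition 1.} A \emph{Ginibre matrix} $G\in\CC^{d\times d}$ has independent circular complex Gaussian entries with mean $0$ and variance $1/d$. For $\rho>0$ we set
\[
R_1=\rho(\rho^2I+GG^*)^{-1},\quad R_2=\rho(\rho^2I+G^*G)^{-1},\quad \Phi=G(\rho^2I+G^*G)^{-1}.
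\]

The number $y^*R_1y$ measures how much of $y$ lies along singular values of order $\rho$. For a fixed unit vector it is about $1$. For a unit vector with $\|G^*y\|\le\rho$ it is at least $1/(2\rho)$. Our main lemma bounds how fast an algorithm can increase it. All proofs of lemmas and theorems are in the appendix.

\begin{lemma}\label{main}
Let $0<\rho\le1/10$ and $d\ge\rho^{-10}$, and let $G$ be a $d\times d$ Ginibre matrix. Suppose that a procedure obtains, adaptively and in any order, at most $v\le d/4$ products $Gx$ and at most $Q$ numbers $\tr(X^*G)$. If it outputs a vector $y$ with $\|y\|\le1$, then
\[
\EE\,[y^*R_1y]\le1400\Big(1+\frac Qd\Big)\Big(\ln\Big(1+\frac4\rho\Big)+\frac vd\ln d\Big).
\]
\end{lemma}

The products contain up to $d^2/4$ numbers, but they enter only the logarithmic factor.

\section{Exact Gradients}

\begin{theorem}\label{th1}
Consider a method with budgets $(N_0,N_1)$, where $N_1\le n/10$. Suppose that one of the following holds.
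\begin{itemize}
\item On every problem satisfying Assumption 1, $\eps_{sad}(\hat z)\le\eps$ with probability at least $1/2$. In this case let $\kappa=\min\{L/\eps,n^{1/10}\}$.
\item On every problem satisfying Assumption 1(s), $\|\hat z-z^\star\|\le10^{-4}$ with probability at least $1/2$. In this case let $\kappa=\min\{L/\mu,n^{1/10}\}$.
\end{itemize}
If $\kappa\ge2$, then
\[
N_0+n\ \ge\ \frac{c\,n\kappa}{\ln\kappa+(N_1/n)\ln n}.
\]
It is enough that the method succeeds on the problems with $b=0$.
\end{theorem}

The additive term $n$ can be dropped once the right side exceeds $2n$.

\begin{corollary}
Under Assumption 1, let $L/\eps\le n^{1/10}$. To reach $\eps_{sad}\le\eps$ with probability $1/2$, a method needs
\begin{itemize}
\item $N_0=\Omega\big(\frac{nL}{\eps\ln(L/\eps)}\big)$ values if $N_1\le n/\ln n$ and $L/\eps\ge C$;
\item $N_0=\Omega\big(\frac{nL}{\eps\ln n}\big)$ values if $N_1\le n/10$ and $L/\eps\ge C\ln n$.
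\end{itemize}
\end{corollary}

\textbf{Remark.} In the noiseless Euclidean setting, Corollaries 2 and 3 of \cite{sadiev} give $O(nL/\eps)$ values, with $N_1=0$ and $N_1=O(L/\eps)$ respectively. Corollary 2 there also gives $\widetilde O(nL/\mu)$ values in the strongly-convex-strongly-concave case. In high dimension, none of these bounds can be improved by more than logarithmic factors without $\Omega(n)$ gradients.

\textbf{Remark.} The condition $N_1\le n/10$ cannot be relaxed to $N_1\le n$. The values $f(h_j,0)$ and $f(0,h_j)$ give $a$ and $b$, and the gradients at the points $(h_j,0)$ then give $B$.

\section{Stochastic Gradients}

Noisy gradients do not determine $B$, so values remain useful when $N_1\gg n$.

\subsection{Lower bound}

\begin{theorem}\label{th2}
Let $n\ge2$ and $N_1\ge n/100$. Suppose that a method with budgets $(N_0,N_1)$ reaches $\eps_{sad}\le\eps$ with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2. Then
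\[
N_0+n\ \ge\ \frac{c\,n}{\ln n}\min\Big\{\frac L\eps,\ \frac\sigma\eps\sqrt{\frac n{N_1}},\ n^{1/10}\Big\}.
\]
\end{theorem}

The proof uses an oracle that reveals the gradient only with a small probability, a device taken from Arjevani et al.\ \cite{arjevani}. It gives a tight bound because Theorem \ref{th1} tolerates $\Omega(n)$ exact gradients.

\subsection{A matching method}

Algorithm \ref{alg} spends all its gradients on an estimate $\widehat B$ of the coupling. Each column is chosen by the median rule of \cite{ny}. The algorithm then runs an extragradient method that treats $\widehat B$ implicitly, so the step size depends only on $\|B-\widehat B\|$. This use of a model operator is known, for example, from saddle-point problems under similarity \cite{similarity} and from matrix games \cite{kos}.

\begin{algorithm}[h]
\caption{Extragradient with an estimated coupling}\label{alg}
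\begin{algorithmic}
\State \textbf{Input:} $N_0$, $N_1$, $\sigma$.
\State Set $r=\lceil8\ln(6n)\rceil$, $p=\lfloor N_1/(nr)\rfloor$, $\tau=2\sigma/\sqrt p$, $\eta=2\tau\sqrt r$, $N=\lfloor N_0/(9n)\rfloor$.
\State Find $b$ from the $n$ values $f(0,h_j)$.
\For{$j=1,\dots,n$}
\State Form $g_{j1},\dots,g_{jr}$, each a mean of $p$ new samples of $\nabla_yf(h_j,0,\xi)+b$.
\State Let $\widehat Bh_j$ be one of them that is within $2\tau$ of more than $r/2$ of them (else $0$).
\EndFor
\State Set $\widehat F(x,y)=(\widehat B^\top y,-\widehat Bx)$ and $z_0=0$.
\For{$k=0,\dots,N-1$}
\State Let $z_{k+1/2}$ solve $z=\proj_{\cZ}\big(z_k-\eta^{-1}[F(z_k)+\widehat F(z-z_k)]\big)$.
\State $z_{k+1}=\proj_{\cZ}\big(z_k-\eta^{-1}F(z_{k+1/2})\big)$.
\EndFor
\State \textbf{Output:} $\hat z=\frac1N\sum_{k<N}z_{k+1/2}$.
\end{algorithmic}
\end{algorithm}

Each vector $F(z)$ is computed exactly from $2n+2$ values at points of $\cZ$. The equation for $z_{k+1/2}$ is a strongly monotone variational inequality with known data. It has a unique solution and needs no further queries.

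\begin{theorem}\label{th3}
Under Assumptions 1 and 2, let $\sigma>0$, $N_0\ge9n$ and $N_1\ge nr$. With probability at least $2/3$, Algorithm \ref{alg} gives
\[
\eps_{sad}(\hat z)\le108\,r\cdot\frac n{N_0}\cdot\sigma\sqrt{\frac n{N_1}}.
\]
With $\widehat B=0$ and $\eta=L$ instead, it uses no gradients and gives $\eps_{sad}(\hat z)\le18Ln/N_0$.
\end{theorem}

\begin{corollary}\label{cor2}
Under Assumptions 1 and 2, with $\sigma>0$ and success probability $2/3$, the following hold.
\begin{itemize}
\item If $9n\le N_0\le c\,n^{1.1}/\ln n$ and $N_1\ge nr$, the best guaranteed accuracy is within a factor $C\ln n$ of
\[
\frac n{N_0}\min\Big\{L,\ \sigma\sqrt{\frac n{N_1}}\Big\}.
\]
\item Let $\bar\kappa=\min\{L/\eps,(\sigma/\eps)^{2/3}\}$. If $C\ln n\le\bar\kappa\le n^{1/10}$, the least total $N_0+N_1$ that guarantees accuracy $\eps$ is within a factor $C\ln n$ of $n\bar\kappa$.
\end{itemize}
\end{corollary}

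\section{Conclusion}

In high dimension, the numbers of values used by the full-coordinate methods of \cite{sadiev} are optimal up to logarithms among methods with at most $n/10$ gradients. For bilinear problems with many stochastic gradients, the optimal accuracy is the product of the rates of the two oracles.

Several questions remain. The exponent $10$ in the dimension requirement comes from crude resolvent estimates. We expect, but have not proved, that $n^{1/10}$ can be replaced by $n$ in Theorem \ref{th1}. We have not determined the behavior for $n/10<N_1<n$, nor whether the logarithms are necessary. For objectives that are not bilinear and $N_1\gg n$, our results give no matching upper bound.

\appendix

\section{General facts and technical lemmas}

We use the following standard facts.

\begin{lemma}\label{gauss}
If $g$ is a standard complex Gaussian variable and $\varphi$ is smooth with bounded derivatives, then $\EE[\bar g\varphi]=\EE[\partial_g\varphi]$ and $\EE[g\varphi]=\EE[\partial_{\bar g}\varphi]$. If a real Gaussian vector has covariance at most $s^2I$, then every real $1$-Lipschitz function of it has variance at most $s^2$.
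\end{lemma}

\begin{lemma}
If $X$ and $X+Y$ are positive definite, then
\begin{align}
(X+Y)^{-1}&\succeq X^{-1}-X^{-1}YX^{-1},\label{inv}\\
\ln\det(X+Y)&\le\ln\det X+\tr(X^{-1}Y).\label{logdet}
\end{align}
\end{lemma}

\begin{lemma}[matrix Chernoff bound, see Theorem 1.1 of \cite{tropp}]\label{chernoff}
Let $X_i$ be independent symmetric $n\times n$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\EE X_i\preceq mI$. Then $\PP(\|\sum_iX_i\|\ge s)\le n(em/s)^{s/R}$ for $s\ge em$.
\end{lemma}

\begin{lemma}[see \cite{nemirovski} and Appendix E of \cite{sadiev}]\label{prox}
Let $z,u\in\cZ$, $z'=\proj_{\cZ}(z-g)$ and $z''=\proj_{\cZ}(z-g')$. Then
\[
2\langle g',z'-u\rangle\le\|z-u\|^2-\|z''-u\|^2+\|g-g'\|^2-\|z'-z\|^2.
\]
\end{lemma}

\section{Proof of Lemma \ref{main}}

The proof rests on identity \eqref{sumrule} below, which says that a weighted sum over the steps of the procedure has mean zero. Lemma \ref{dyson} bounds each term from below by a gain minus a loss. The last gain is at least of order $y^*R_1y$. Lemmas \ref{weights} and \ref{loss} bound the total loss.

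\subsection{The conditional distribution}

We may assume that the procedure is deterministic and that $\|y\|=1$. After it has chosen $y$, we let it also measure the $d$ numbers $y^*Gh_j$. It then makes at most $kd$ scalar measurements, where $k=1+Q/d$.

We regard a product $Gx$ as $d$ measurements with matrices $h_ix^*$. Orthogonalizing all measurement matrices in their order gives pairwise orthogonal matrices $E_1,\dots,E_T$. We scale the nonzero ones so that $\|E_t\|_F^2=1/d$, and we append zeros so that $T$ is not random. Let $g_t=d\tr(E_t^*G)$, let $\cF_t$ be generated by $g_1,\dots,g_t$, and write $\EE_t=\EE[\,\cdot\,|\cF_t]$. The matrix $E_{t+1}$ is $\cF_t$-measurable.

By a \emph{basis} of a space of matrices we mean an orthogonal basis with squared norms $1/d$. Let $\mathcal B_t$ be a basis of the orthogonal complement of $E_1,\dots,E_t$. Orthogonal components of an isotropic Gaussian vector are independent. Hence, by induction on $t$, conditionally on $\cF_t$ we have
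\[
G=\hG_t+\sum_{E\in\mathcal B_t}g_EE,\qquad \hG_t=\sum_{s\le t}g_sE_s,
\]
with independent standard complex Gaussian variables $g_E$. Define the positive linear maps
\begin{align*}
\Gamma_t[X]&=\sum_{s\le t}E_sXE_s^*,&\cS_t[X]&=\sum_{E\in\mathcal B_t}EXE^*,\\
\Gamma'_t[X]&=\sum_{s\le t}E_s^*XE_s,&\cS'_t[X]&=\sum_{E\in\mathcal B_t}E^*XE.
\end{align*}
They depend only on the subspaces and not on the bases. Using the basis $h_ih_j^*/\sqrt d$ of the whole space, we get
\begin{equation}\label{complete}
\Gamma_t[X]+\cS_t[X]=\Gamma'_t[X]+\cS'_t[X]=\frac{\tr X}{d}\,I.
\end{equation}
In particular, $D_t=\Gamma'_t[I]$ satisfies $0\preceq D_t\preceq I$.

The matrices of Definition 1 satisfy $\|R_i\|\le1/\rho$ and $\|\Phi\|\le1/(2\rho)$, as well as
\begin{equation}\label{ident}
GR_2=\rho\Phi,\qquad G^*\Phi+\rho R_2=I.
\end{equation}
When $G$ depends on $g$ through a summand $gE$, differentiation gives
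\begin{equation}\label{deriv}
\partial_g\Phi=R_1ER_2,\qquad\partial_{\bar g}R_2=-R_2E^*\Phi.
\end{equation}
The real derivative of $R_1$ in a direction $X$ is $-R_1X\Phi^*-\Phi X^*R_1$, and similarly for $R_2$. So both are $\rho^{-2}$-Lipschitz in the Frobenius norm. The real coordinates of $G$ have conditional covariance at most $I/(2d)$. Applying Lemma \ref{gauss} to the real and imaginary parts, we obtain, for every $\cF_t$-measurable $X$,
\begin{equation}\label{poincare}
\EE_t\big|\tr\big((R_i-\EE_tR_i)X\big)\big|^2\le\frac{\|X\|_F^2}{\rho^4d}.
\end{equation}

\subsection{An estimate at a fixed time}

Fix $t$ and omit it from the notation. A bar over a matrix denotes $\EE_t$. Put
\begin{gather*}
u=\rho+\frac{\tr\bar R_1}d,\qquad \Lambda=\Gamma'[\bar R_1],\\
U_1=\rho I+\cS[\bar R_2],\qquad U_2=\rho I+\cS'[\bar R_1]=uI-\Lambda,\\
K=\hG^*U_1^{-1}\hG,\qquad M=(U_2+K)^{-1},\\
H=K(uI+K)^{-1}=\hG^*(uU_1+\hG\hG^*)^{-1}\hG.
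\end{gather*}
Note that $0\preceq H\preceq I$ and $0\preceq\Lambda\preceq uI$, and that $\Lambda\preceq D/\rho$.

\begin{lemma}\label{dyson}
Let $\delta=2/(\rho^4d)$, so that $\delta\le\rho/4$. Then
\begin{equation}\label{mde}
\|\bar R_2-M\|\le\delta,\qquad\|\bar\Phi-U_1^{-1}\hG M\|\le\delta,
\end{equation}
and
\begin{equation}\label{gainloss}
\re\EE_t\big[\Gamma'[R_1]R_2-\hG^*\Phi\big]\succeq\frac{\Lambda}{2u}-2H-\frac32(D+\hG^*\hG)-\frac3dI.
\end{equation}
\end{lemma}

\textbf{Proof of \eqref{mde}.} Let $\mathcal B$ be a basis of any $\cF_t$-measurable space of matrices, and fix a vector $x$. The $j$th coordinate of $\sum_{E\in\mathcal B}E^*R_1Ex$ is $\tr(R_1X_j)$, where $X_j=\sum_E(Ex)(Eh_j)^*$. By orthogonality,
\[
\sum_j\|X_j\|_F^2=\sum_{E,E'}(E'x)^*(Ex)\tr(E^*E')=\frac1d\sum_E\|Ex\|^2.
\]
Thus \eqref{poincare} gives
\begin{equation}\label{fluct}
\EE_t\Big\|\sum_{E\in\mathcal B}E^*(R_1-\bar R_1)Ex\Big\|^2\le\frac1{\rho^4d^2}\sum_{E\in\mathcal B}\|Ex\|^2\le\frac{\|x\|^2}{\rho^4d^2}.
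\end{equation}
The same holds for $R_2$, with $E$ and $E^*$ exchanged. Consequently, the matrices
\[
\mathcal E_1=\EE_t\big[\cS[R_2-\bar R_2]\Phi\big],\qquad\mathcal E_2=\EE_t\big[\cS'[R_1-\bar R_1]R_2\big]
\]
have norm at most $1/(\rho^3d)$.

By Lemma \ref{gauss} and \eqref{deriv},
\[
\EE_t[(G-\hG)R_2]=-\EE_t\big[\cS[R_2]\Phi\big],\qquad\EE_t[(G-\hG)^*\Phi]=\EE_t\big[\cS'[R_1]R_2\big].
\]
Taking conditional expectations in \eqref{ident} therefore gives
\[
\begin{pmatrix}U_1&-\hG\\ \hG^*&U_2\end{pmatrix}
\begin{pmatrix}\bar\Phi\\ \bar R_2\end{pmatrix}
=\begin{pmatrix}0\\I\end{pmatrix}-\begin{pmatrix}\mathcal E_1\\ \mathcal E_2\end{pmatrix}.
\]
The Hermitian part of the block matrix is at least $\rho I$, so its inverse has norm at most $1/\rho$. Without the last term, the solution has blocks $U_1^{-1}\hG M$ and $M$. This proves \eqref{mde}.

\textbf{Proof of \eqref{gainloss}.} The conditional expectation in \eqref{gainloss} equals
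\[
(\Lambda-K)M+\EE_t\big[\Gamma'[R_1-\bar R_1]R_2\big]+\Lambda(\bar R_2-M)-\hG^*(\bar\Phi-U_1^{-1}\hG M).
\]
Let $x$ be a unit vector. We have $\|\Lambda x\|^2\le\|\Lambda\|\,x^*\Lambda x\le\rho^{-2}x^*Dx$. By \eqref{mde} and \eqref{fluct}, the quadratic form of the last three terms at $x$ has modulus at most
\begin{align*}
\Big(\frac1{\rho^3d}+\frac\delta\rho\Big)\sqrt{x^*Dx}+\delta\|\hG x\|
&\le\frac3{\sqrt d}\big(\sqrt{x^*Dx}+\|\hG x\|\big)\\
&\le\frac3d+\frac32x^*(D+\hG^*\hG)x.
\end{align*}
The first inequality uses $d\ge\rho^{-10}$.

The remaining term is $(\Lambda-K)M=uM-I$. By \eqref{inv} with $X=uI+K$ and $Y=-\Lambda$,
\[
uM-I\succeq-H+\frac1u(I-H)\Lambda(I-H).
\]
Finally, $(I-H)\Lambda(I-H)\succeq\frac12\Lambda-H\Lambda H\succeq\frac12\Lambda-uH$.
\EndProof

At $t=0$, unitary invariance gives $\bar R_1=\bar R_2=(u_0-\rho)I$ and $M=I/u_0$. So \eqref{mde} reads $|u_0-\rho-1/u_0|\le\rho/4$. It follows that
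\begin{equation}\label{prior}
1\le u_0\le9/8,\qquad 0.9\,I\preceq\EE R_2\preceq1.2\,I.
\end{equation}

\subsection{The weights}

Put
\[
\ell=4k\Big(\ln\Big(1+\frac4\rho\Big)+\frac vd\ln d\Big),\qquad\theta=\frac{4k}d,\qquad\Omega_t=(I+D_t/\theta)^{-1}.
\]
We will show that $\EE[y^*R_1y]\le340\ell$, which implies Lemma \ref{main}. Since $\|R_1\|\le1/\rho$, we may assume that $\ell\le1/\rho$.

The matrices $\Omega_t$ decrease from $\Omega_0=I$. Let $W_t=\Omega_t-\Omega_{t+1}$ for $t<T$, and let $W_T=\Omega_T$. Each $W_t$ is positive semidefinite and $\cF_t$-measurable, and $\sum_tW_t=I$. For any matrices $X_s$, summation by parts gives
\begin{equation}\label{abel}
\sum_{t=0}^T\tr\Big(W_t\sum_{s\le t}X_s\Big)=\sum_{s=1}^T\tr(\Omega_sX_s).
\end{equation}
We write $\omega_t=\tr\Omega_t/d$, $w_t=\tr W_t/d$ and $m_t=\tr(\hG_t\Omega_t\hG_t^*)$. Let $\mathcal A$ be the event that $1/2\le u_t\le2$ and $m_t\le\rho^2d/16$ for all $t$.

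\begin{lemma}\label{weights}
The following statements hold.
\begin{itemize}
\item[(a)] $\omega_t\ge1/2$ and $\tr(\Omega_tD_t)\le4k$ for all $t$, and $w_t\le1/(4d)$ for $t<T$.
\item[(b)] $\sum_t\tr(W_tD_t)\le\ell$ and $\EE\sum_t\tr(W_t\hG_t^*\hG_t)\le\ell$.
\item[(c)] $\EE\max_tm_t\le3\ell$ and $\PP(\mathcal A^c)\le1/d$.
\end{itemize}
\end{lemma}

\textbf{Proof of (a).} Fix a run of the procedure. Let $P$ project onto the orthogonal complement of the vectors $x$ for which $Gx$ was requested, so that $\tr P\ge d-v$. The map $X\mapsto XP$ is an orthogonal projection on matrices, and it annihilates all the matrices $h_ix^*$ coming from products. On the span of $E_1,\dots,E_T$ it therefore has rank at most $kd$ and norm at most $1$. Hence
\begin{equation}\label{budget}
\tr(PD_T)=\sum_s\|E_sP\|_F^2\le k.
\end{equation}
Since $\Omega_T\succeq I-D_T/\theta$, we get $\tr\Omega_t\ge\tr(P\Omega_T)\ge d-v-k/\theta\ge d/2$. Next, $\Omega_tD_t\preceq\theta I$, which gives the second claim. For $t<T$, \eqref{inv} gives $W_t\preceq\Omega_tE_{t+1}^*E_{t+1}\Omega_t/\theta$. So $\tr W_t\le1/(d\theta)\le1/4$.

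\textbf{Proof of (b).} Let $\alpha_s=\tr(\Omega_sE_s^*E_s)$. By \eqref{abel}, the first sum equals $\sum_s\alpha_s$. The increment $\hG_s^*\hG_s-\hG_{s-1}^*\hG_{s-1}$ has conditional mean $E_s^*E_s$, so the second sum has the same expectation. By \eqref{logdet} with $X=\Omega_s^{-1}$,
\[
\alpha_s\le\theta\big(\ln\det\Omega_s^{-1}-\ln\det\Omega_{s-1}^{-1}\big).
\]
Sum over $s$ and apply Hadamard's inequality in an eigenbasis of $P$. Using \eqref{budget} and $D_T\preceq I$, we obtain
\begin{equation}\label{alpha}
\sum_s\alpha_s\le\theta\ln\det(I+D_T/\theta)\le\theta v\ln(1+1/\theta)+k\le\ell.
\end{equation}

\textbf{Proof of (c).} We have $m_s=\|X+g_sY\|_F^2$, where $X=\hG_{s-1}\Omega_s^{1/2}$ and $Y=E_s\Omega_s^{1/2}$ are $\cF_{s-1}$-measurable. Moreover, $\|X\|_F^2\le m_{s-1}$ and $\|Y\|_F^2=\alpha_s$. Therefore
\[
\EE_{s-1}m_s\le m_{s-1}+\alpha_s,\qquad\EE_{s-1}m_s^2\le m_{s-1}^2+4m_{s-1}\alpha_s+2\alpha_s^2.
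\]
Let $\ell_t=\ell-\sum_{s\le t}\alpha_s$, which is nonnegative by \eqref{alpha}. The two inequalities show that $m_t^2+4m_t\ell_t+2\ell_t^2$ is a nonnegative supermartingale. It starts at $2\ell^2$, so
\[
\PP(\max_tm_t\ge\lambda)\le2\ell^2/\lambda^2\quad\text{for all }\lambda>0.
\]
Integration gives $\EE\max_tm_t\le2\sqrt2\,\ell$. For $\lambda=\rho^2d/16$ the probability is at most $512/(\rho^6d^2)\le1/(2d)$.

The sequence $u_t$ is a martingale. By \eqref{poincare}, the variance of $\tr R_1/d$ is at most $1/(\rho^4d^2)$. By \eqref{prior} and Doob's inequality, $u_t$ leaves $[1/2,2]$ with probability at most $4/(\rho^4d^2)\le1/(2d)$.
\EndProof

\subsection{The total loss}

The next proof, like that of \eqref{alpha}, uses a log-determinant potential of the kind familiar from online learning \cite{hak}.

\begin{lemma}\label{loss}
$\EE\sum_t\tr(W_tH_t)\le18\ell$.
\end{lemma}

\textbf{Proof.} Let $\beta=1+\rho/4$. For $\cF_t$-measurable $X\succeq0$ define
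\[
A_t[X]=\EE_t[GXG^*]+\frac\rho4\frac{\tr X}dI=\hG_tX\hG_t^*+\beta\frac{\tr X}dI-\Gamma_t[X],
\]
where the second equality follows from \eqref{complete}. Write $A_t=A_t[\Omega_t]$ and $\chi_t=\tr(A_t^{-1}\hG_tW_t\hG_t^*)$.

We first show that $\tr(W_tH_t)\le\chi_t$ on $\mathcal A$. Omit the index $t$. By \eqref{inv},
\[
M\succeq(u\Omega^{-1}+K)^{-1}\succeq\frac\Omega u-\frac{\Omega K\Omega}{u^2}.
\]
Since $U_1\succeq\rho I$ and $\Omega^2\preceq\Omega$, we have $\tr(\Omega K\Omega)\le m/\rho$. Apply $\cS$ and use \eqref{complete} and \eqref{mde}. On $\mathcal A$ this gives
\[
uU_1\succeq\cS[\Omega]+\Big(u(\rho-\delta)-\frac m{u\rho d}\Big)I\succeq\cS[\Omega]+\frac\rho4I.
\]
Hence $uU_1+\hG\hG^*\succeq A$ and $H\preceq\hG^*A^{-1}\hG$, as claimed. Outside $\mathcal A$ we use $\sum_t\tr(W_tH_t)\le d$. By Lemma \ref{weights}(c),
\begin{equation}\label{tochi}
\EE\sum_t\tr(W_tH_t)\le1+\EE\sum_t\chi_t.
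\end{equation}

Next, let $Y_t=\beta w_tI-\Gamma_t[W_t]$. By \eqref{complete}, $0\preceq Y_t\preceq\beta w_tI$, and $\tr Y_t=\beta dw_t-\tr(W_tD_t)$. By \eqref{inv},
\[
A_t^{-1}\succeq(\beta\omega_tI+\hG_t\Omega_t\hG_t^*)^{-1}\succeq\frac I{\beta\omega_t}-\frac{\hG_t\Omega_t\hG_t^*}{(\beta\omega_t)^2}.
\]
Since $A_t[W_t]=\hG_tW_t\hG_t^*+Y_t$ and $\omega_t\ge1/2$, it follows that
\begin{equation}\label{chi}
\chi_t\le\Big(\tr\big(A_t^{-1}A_t[W_t]\big)-\frac{dw_t}{\omega_t}\Big)+2\tr(W_tD_t)+4w_tm_t.
\end{equation}

For $t=T$ the expression in the large parentheses is zero. For $t<T$ we bound it with the potential $\Psi_t=-\ln\det(A_t/(\beta\omega_t))$, which starts at $\Psi_0=0$. The matrix $\Omega_{t+1}$ is $\cF_t$-measurable, so $\EE_tA_{t+1}=A_t-A_t[W_t]$. Now use \eqref{logdet} and the inequality $\ln(1-s)\ge-s-s^2$ for $0\le s\le1/2$:
\begin{align*}
\EE_t\Psi_{t+1}-\Psi_t&\ge\tr\big(A_t^{-1}A_t[W_t]\big)+d\ln(1-w_t/\omega_t)\\
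&\ge\tr\big(A_t^{-1}A_t[W_t]\big)-\frac{dw_t}{\omega_t}-w_t.
\end{align*}
The last step uses $d(w_t/\omega_t)^2\le4dw_t^2\le w_t$.

It remains to bound $\Psi_T$. The eigenvalues $\gamma_i$ of $\Gamma_T[\Omega_T]/\omega_T$ lie in $[0,1]$. Their sum is $\tr(\Omega_TD_T)/\omega_T\le8k$. By convexity,
\[
\Psi_T\le-\sum_i\ln(1-\gamma_i/\beta)\le8k\ln(1+4/\rho)\le2\ell.
\]
Sum \eqref{chi} over $t$, and use $\sum_tw_t=1$ and Lemma \ref{weights}. We get $\EE\sum_t\chi_t\le(2\ell+1)+2\ell+12\ell$. Together with \eqref{tochi} and $\ell\ge1$, this proves the lemma.
\EndProof

\subsection{End of the proof}

Both $E_s$ and $\Omega_s$ are $\cF_{s-1}$-measurable. By Lemma \ref{gauss} and \eqref{deriv},
\[
\EE\tr\big(\Omega_sE_s^*(R_1E_sR_2-\bar g_s\Phi)\big)=0.
\]
Summing over $s$ and applying \eqref{abel}, we obtain the exact identity
\begin{equation}\label{sumrule}
\EE\sum_{t=0}^T\tr\Big(W_t\big(\Gamma'_t[R_1]R_2-\hG_t^*\Phi\big)\Big)=0.
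\end{equation}
Condition the term with index $t$ on $\cF_t$, take real parts and use \eqref{gainloss}. Dropping the nonnegative terms $\tr(W_t\Lambda_t)$ with $t<T$ and applying Lemmas \ref{weights}(b) and \ref{loss}, we get
\[
\EE\,\frac{\tr(\Omega_T\Lambda_T)}{2u_T}\le36\ell+3\ell+3\le42\ell.
\]
The span of $E_1,\dots,E_T$ has a basis that contains the $d$ matrices $yh_j^*/\sqrt d$. Hence $\Lambda_T\succeq d^{-1}\EE_T[y^*R_1y]\,I$, and so $\tr(\Omega_T\Lambda_T)\ge\frac12\EE_T[y^*R_1y]$. On $\mathcal A$ we have $u_T\le2$, and $y^*R_1y\le1/\rho$ always. Therefore
\[
\EE[y^*R_1y]\le8\cdot42\ell+\frac1{\rho d}\le340\ell.
\]
\EndProof

\section{Proof of Theorem \ref{th1}}

Let $C_0=1152$. If $2\le\kappa<40C_0$, the claim holds for small $c$ because $N_0+n\ge n$. Otherwise put
\[
d=\lfloor n/2\rfloor,\qquad\nu=4/\kappa,\qquad\rho=C_0\nu\le1/10.
\]
Then $d\ge\nu^{-10}$ and $N_1\le d/4$. Identify the first $2d$ real coordinates of each block with $\CC^d$. Let $G$ be a Ginibre matrix, let $w=\sqrt{\nu/2}\,h_1$, and define
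\[
f(x,y)=\frac L4\re(y^*Gx-w^*x).
\]
For the second statement, add $\frac{L\nu}8(\|x\|^2-\|y\|^2)$. If $\|G\|\le3$, these functions satisfy Assumptions 1 and 1(s) respectively, with $b=0$ and $\mu'=L/\kappa$. One measurement $y^*Gx$ determines a value, and one product $Gx$ determines a gradient in $y$. So Lemma \ref{main} applies to the $y$-part $\hat y$ of the output, with $Q=N_0$ and $v=N_1$.

\textbf{A typical matrix.} Let $\psi(s)=s\,h_1^*(s^2I+G^*G)^{-1}h_1$. Apply \eqref{poincare} and \eqref{prior} with $s$ in place of $\rho$. By Chebyshev's inequality, with probability at least $0.99$,
\begin{equation}\label{psi}
1/2\le\psi(s)\le2\quad\text{for }s\in\{\nu,\rho/16,\rho\}.
\end{equation}
A real standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$, so $\EE\|G\|\le2\sqrt2$. The variance of $\|G\|$ is at most $1/(2d)$ by Lemma \ref{gauss}. Hence $\|G\|\le3$ with probability at least $0.99$. Suppose from now on that both events hold.

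Let $P_1$ and $P_2$ be the spectral projections of $GG^*$ and $G^*G$ onto $[0,\rho^2]$. For $\lambda>\rho^2$ we have $s/(s^2+\lambda)\le2s/(\rho^2+\lambda)$. Thus
\[
\psi(s)\le\frac{\|P_2h_1\|^2}s+\frac{2s}\rho\psi(\rho).
\]
Taking $s=\rho/16$ and using \eqref{psi}, we find $\|P_2h_1\|^2\ge\rho/64$. Therefore
\begin{equation}\label{mass}
\|P_2w\|\ge\sqrt{\nu\rho/128}=3\nu.
\end{equation}

\textbf{A successful output.} Define
\[
x_\nu=\nu(\nu^2I+G^*G)^{-1}w,\qquad y_\nu=G(\nu^2I+G^*G)^{-1}w.
\]
Then $\|x_\nu\|^2+\|y_\nu\|^2=\psi(\nu)/2\le1$. Moreover, $Gx_\nu=\nu y_\nu$ and $w-G^*y_\nu=\nu x_\nu$. In particular, $\|G^*y_\nu-w\|\le\nu$. We claim that success implies
\begin{equation}\label{resid}
\|P_2(G^*\hat y-w)\|\le2\nu.
\end{equation}
In the first case, $\min_xf(x,y)=-\frac L4\|G^*y-w\|$, so
\[
\frac L4\big(\|G^*\hat y-w\|-\|G^*y_\nu-w\|\big)\le\eps_{sad}(\hat z)\le\eps\le\frac{L\nu}4.
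\]
In the second case, $z^\star=(x_\nu,y_\nu)$, and $\|P_2G^*(\hat y-y_\nu)\|\le10^{-4}\rho\le\nu$. Both give \eqref{resid}.

Since $P_2G^*=G^*P_1$, \eqref{mass} and \eqref{resid} imply $\nu\le\|G^*P_1\hat y\|\le\rho\|P_1\hat y\|$. Consequently,
\[
\hat y^*R_1\hat y\ge\frac{\|P_1\hat y\|^2}{2\rho}\ge\frac{\kappa}{8C_0^3}.
\]
This happens with probability at least $0.98\cdot\frac12$ over $G$ and the seed. Lemma \ref{main} now gives
\[
\frac{0.49\,\kappa}{8C_0^3}\le1400\Big(1+\frac{N_0}d\Big)\Big(\ln\Big(1+\frac\kappa{C_0}\Big)+\frac{N_1}d\ln d\Big).
\]
The theorem follows because $n/3\le d\le n$ and $1+\kappa/C_0\le\kappa$.
\EndProof

\section{Proof of Theorem \ref{th2}}

Put $q=n/(100N_1)\le1$ and $L'=\min\{L,\sigma\sqrt{q/2}\}$. Consider any problem satisfying Assumption 1 with $\|B\|\le L'$ and $b=0$. Let $B(\xi)=\xi B/q$, where $\xi=1$ with probability $q$ and $\xi=0$ otherwise. On $\cZ$ we have
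\[
\EE\|F(z,\xi)-F(z)\|^2\le\frac{\|B^\top y\|^2+\|Bx\|^2}q\le\sigma^2,
\]
so Assumption 2 holds.

We run the given method and draw the samples $\xi$ ourselves. An exact gradient is needed only when $\xi=1$. If more than $n/10$ exact gradients would be needed, we stop and output $0$. By Markov's inequality, this has probability at most $1/10$. The resulting method uses $N_0$ values and at most $n/10$ exact gradients, and it succeeds with probability at least $2/3-1/10>1/2$.

Apply Theorem \ref{th1} with $\kappa=\min\{L'/\eps,n^{1/10}\}$. Its denominator is at most $\ln n$, which gives the claim. If $\kappa<2$, the claim follows from $N_0+n\ge n$.
\EndProof

\section{Proof of Theorem \ref{th3} and Corollary \ref{cor2}}

The coordinates of $\nabla_xf$ are $f(h_j,y)-f(0,y)$, and those of $\nabla_yf$ are $f(x,h_j)-f(x,0)$. So the algorithm uses $n+N(4n+4)\le9nN\le N_0$ values and $nrp\le N_1$ gradients.

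\textbf{The estimate.} Let $Z=B(\xi)-B$. Condition \eqref{var} at the points $(h_j,0)$ and $(0,y)$ gives $\EE\|Zh_j\|^2\le\sigma^2$ and $\EE ZZ^\top\preceq\sigma^2I$. The errors $\zeta_{jl}=g_{jl}-Bh_j$ are independent and satisfy
\[
\EE\|\zeta_{jl}\|^2\le\frac{\tau^2}4,\qquad\sum_{j,l}\EE\,\zeta_{jl}\zeta_{jl}^\top=\frac rp\,\EE ZZ^\top\preceq\frac{r\tau^2}4I.
\]
Thus $\PP(\|\zeta_{jl}\|>\tau)\le1/4$. By Hoeffding's inequality, except with probability $ne^{-r/8}\le1/6$, every $j$ has more than $r/2$ indices $l$ with $\|\zeta_{jl}\|\le\tau$. In that case a column can be selected. Any selected column is within $3\tau$ of $Bh_j$, because two majorities intersect. Therefore
\[
(\widehat B-B)(\widehat B-B)^\top\preceq\sum_{j,l}\zeta_{jl}\zeta_{jl}^\top\,\mathbf 1\{\|\zeta_{jl}\|\le3\tau\}.
\]
By Lemma \ref{chernoff}, the norm of the right side exceeds $4r\tau^2=\eta^2$ with probability at most $n(e/16)^{4r/9}\le1/6$. Hence $\|\widehat B-B\|\le\eta$ with probability at least $2/3$.

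\textbf{The iterations.} Suppose that $\|\widehat B-B\|\le\eta$, so that $F-\widehat F$ is $\eta$-Lipschitz. Apply Lemma \ref{prox} with $z=z_k$ and
\[
g=\eta^{-1}\big[F(z_k)+\widehat F(z_{k+1/2}-z_k)\big],\qquad g'=\eta^{-1}F(z_{k+1/2}).
\]
Then $\|g-g'\|\le\|z_{k+1/2}-z_k\|$. Summing over $k$ and using convexity-concavity, we get
\[
\eps_{sad}(\hat z)\le\max_{u\in\cZ}\frac1N\sum_{k<N}\langle F(z_{k+1/2}),z_{k+1/2}-u\rangle\le\frac\eta N\le\frac{18\eta n}{N_0}.
\]
Since $p\ge N_1/(2nr)$, we have $\eta\le6r\sigma\sqrt{n/N_1}$. This gives the first claim. The same computation with $\widehat B=0$ and $\eta=L$ gives the second.

\textbf{Proof of Corollary \ref{cor2}.} In the first statement, the upper bound on $N_0$ ensures that the minimum in Theorem \ref{th2} is not attained at $n^{1/10}$. Solving for $\eps$ gives the lower bound, and Theorem \ref{th3} gives the upper bound.

For the second statement, write $N_0+N_1+n=sn$, so that $s\ge1$. The method also obeys the budgets $(sn,sn)$. By Theorem \ref{th2},
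\[
2s\ln n\ge c\min\{L/\eps,\ \sigma/(\eps\sqrt s),\ n^{1/10}\}.
\]
Hence $s\ge c\bar\kappa/\ln n$ with a smaller $c$, and the additive $n$ is absorbed when $\bar\kappa\ge C\ln n$. Conversely, if $\bar\kappa=L/\eps$, use the second claim of Theorem \ref{th3} with $N_0=18\lceil\bar\kappa\rceil n$. Otherwise use the first claim with $N_0=N_1=\lceil23r\bar\kappa\rceil n$.
\EndProof

\end{document}
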